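# Stability Certificates Are Complete for Trajectory Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to prove that an unknown system is stable is to learn a Lyapunov or barrier function from trajectories, and to extend its decrease condition away from the data using a Lipschitz bound. When this fails, either the data or the method could be at fault. We prove that the method is complete up to an absolute constant $C$. If no certificate can be verified with Lipschitz bound $L$, then some time-invariant $CL$-Lipschitz system reproduces every observed trajectory and violates a slightly tightened specification. The constant does not depend on the dimension, the data or the horizon, and bounded noise is allowed. For isolated samples of the vector field, no such constant exists. We deduce that certificate learning competes with the best statistical test, for every system and every sampling distribution. We also find the exact exponent for the number of random trajectories needed to learn a Lyapunov function for a contracting system.

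## 1 Introduction

When a closed-loop system is available only through experiments or a simulator, a proof of its stability must be assembled from recorded trajectories. The usual approach is to fit a certificate, such as a Lyapunov or barrier function, and then use smoothness to argue that it remains valid between the samples.

Boffi, Tu, Matni, Slotine and Sindhwani [1] gave this approach a statistical foundation by bounding the probability that a learned certificate fails on a fresh trajectory. For a system on $\mathbb R^p$ that is already known to be incrementally stable, they deduce that about $k\zeta^{-2p}$ trajectories yield a $k$-parameter Lyapunov function valid outside a ball of radius $\zeta$. They ask for a treatment of noise, and for lower bounds that would measure how conservative such results are.

The second question concerns the method itself. Suppose that no certificate can be verified from the data. The data may leave room for an unstable system. Alternatively, they may rule out instability for a reason that certificates cannot express. Classical converse theorems do not distinguish these cases. They give each stable system its own Lyapunov function, whereas a function verified from data must serve all consistent systems at once. Such a function also proves stability under arbitrary switching among those systems, which is in general much stronger than the stability of each one.

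**Contributions.** We show that for trajectory data this gap is at most a constant factor.

1. If every $CL$-Lipschitz system consistent with the data is safe and converges within time $T$, then a certificate proves this for every consistent $L$-Lipschitz system, with the same $T$ (Theorem 4.1). The sets in the specification move by one percent of the local resolution of the data. No incremental stability is assumed.
2. The theorem depends on the data being trajectories. It fails by an unbounded factor for isolated samples in $\mathbb R^3$ (Proposition 4.3).
3. With i.i.d. initial conditions, certificates need at most $\tilde O(p(1+LT))$ times as many trajectories as any statistical test that is valid for the larger class (Theorem 5.1).
4. For contracting systems with slowest rate $\lambda$ and fastest rate $\Lambda$, the optimal dependence on $\zeta$ is $\zeta^{-(p-1)(1-\lambda/\Lambda)}$ (Theorem 5.2).

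The main tool is a dimension-free closing and connecting lemma (Theorem 4.2).

## 2 Related Work

**Learning and verifying certificates.** Lipschitz arguments that extend a certificate beyond its samples appear in [2, 3] and in much of the work surveyed in [4]. Generalization bounds are proved in [1, 5, 6]. These are sufficient conditions. We use the familiar verification inequality and prove a converse for it.

**Data informativity.** The requirement that every system consistent with the data have a given property is the notion of informativity of van Waarde et al. [7]. Exact criteria are known for many linear problems. We know of no earlier converse of our kind for continuous-time Lipschitz systems.

**Converse theorems.** Robustly stable systems have smooth Lyapunov functions [8, 9], and robustly safe systems have barrier functions [10]. These results assume robustness to all time-varying disturbances, which is the property we must derive. Our last step, which mollifies an exit time and a reachable set, follows this literature.

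**Closing and connecting lemmas.** Pugh [11] and Bonatti and Crovisier [12] turn approximate orbits into true orbits of a $C^1$-close system. We allow the Lipschitz constant to grow by a constant factor, which avoids the central difficulty of those results. In exchange, our errors have a prescribed size, the perturbation must respect the data, and the constants must be absolute. Selecting a good return is Pugh's idea. Shortening a curve by jumping to its last visit to a ball is also a standard device; see [13] for a related construction of quasi-arcs.

**Sample complexity.** Siegelmann, Paganini and Mallada [14] certify practical stability with a number of trajectories logarithmic in $1/\zeta$ by choosing the initial conditions. Theorem 5.2 shows that this is impossible with uniformly random ones. Minimax bounds are also known for a fixed Lyapunov-based synthesis architecture [15] and for estimating reachable sets [16].

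## 3 Certification Framework

### 3.1 Problem Statement

Consider an unknown system $\dot x=f(x)$ on $\mathbb R^p$ with flow $\varphi_t$. We write $|\cdot|$ for the Euclidean norm and fix $L>0$ and $\sigma\ge0$.

**Assumption 3.1 (Trajectory data).** The field $f$ is $L$-Lipschitz. The data are a nonempty, possibly infinite, family of piecewise $C^1$ curves $z_i:[0,\infty)\to\mathbb R^p$ with $|\dot z_i(t)-f(z_i(t))|\le\sigma$ for all $i,t$.

The case $\sigma=0$ is the data model of [1]. A positive $\sigma$ absorbs bounded process noise and interpolation error. It also admits finite records, since a record that ends where $|f|\le\sigma$ can be continued as a constant.

Let $\Sigma(K,s)$ be the set of $K$-Lipschitz fields $g$ with $|\dot z_i-g(z_i)|\le s$ for all $i,t$. Let $Z$ be the union of the observed curves. The *resolution* of the data is
$$\rho(x):=\operatorname{dist}(x,Z)+\sigma/L .$$

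Fix compact sets $X,A$ and a closed set $U$ with $X\cup A\cup U=\mathbb R^p$, and fix $T>0$. A vector field satisfies the specification $\mathcal P$ if

- **(i)** no trajectory starting in $X$ reaches $U$, and
- **(ii)** no trajectory stays in $A$ throughout a time interval of length $T$.

The main example is $X=\{|x|\le R_0\}$, $A=\{\zeta\le|x|\le R\}$, $U=\{|x|\ge R\}$ with $\zeta\le R_0<R$. Then trajectories from $X$ stay bounded and enter the $\zeta$-ball within time $T$. A second instance with $R_0=\zeta$ bounds their later excursions, which gives practical asymptotic stability.

For a set $E$, let
$$E^+:=\{x:\operatorname{dist}(x,E)\le\rho(x)/100\}.$$
We write $\mathcal P^+$ for the specification with sets $X^+,A^+,U^+$ and the same $T$.

### 3.2 Certificates

For $V\in C^1$ define
$$\mathcal HV(x):=\inf_{i,t}\Big\{\langle\nabla V(x),\dot z_i(t)\rangle+\big(\sigma+L|x-z_i(t)|\big)|\nabla V(x)|\Big\}.$$
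This expression involves only $V$, the data, $L$ and $\sigma$. For every $g\in\Sigma(L,\sigma)$, the triangle inequality gives
$$\langle\nabla V,g\rangle\le\mathcal HV\le\langle\nabla V,f\rangle+2L\rho|\nabla V|.\tag{3.1}$$

A *certificate* is a pair of smooth functions $(V,B)$ such that
$$0\le V<T,\qquad \mathcal HV\le-1\ \text{ on }A,\qquad B|_X=0,\qquad B|_U=1,\qquad \mathcal HB\le0\ \text{ on }\mathbb R^p .$$

## 4 Completeness Results

**Theorem 4.1.** *There is an absolute constant $C$ such that, under Assumption 3.1, each of the following statements implies the next.*

1. *Every $g\in\Sigma(CL,C\sigma)$ satisfies $\mathcal P^+$.*
2. *A certificate exists.*
3. *Every $g\in\Sigma(L,\sigma)$ satisfies $\mathcal P$.*

Any sound method that deduces $\mathcal P^+$ from the data and the bounds $(CL,C\sigma)$ establishes statement 1. The method might use system identification, reachability analysis, contraction or topology. Whenever it succeeds, a certificate for the bounds $(L,\sigma)$ exists on the same data.

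The proof bounds the right side of (3.1), which is sublinear and continuous in the gradient. Hence the single function $W=V+TB$ satisfies
$$\max_XW<\min_{U\cap(X\cup A)}W,\qquad \mathcal HW<0\ \text{ on }A,$$
and so does every function sufficiently $C^1$-close to it on $X\cup A$. It therefore suffices to search over polynomials or any other $C^1$-dense class. The theorem also supplies a common contraction metric on $A$. Indeed, $M=e^{kV}I$ satisfies $Dg^{\mathsf T}M+MDg+\dot M\preceq(2L-k)M$ there for every differentiable $g\in\Sigma(L,\sigma)$.

To describe the proof, call a locally Lipschitz curve an *$m$-orbit* if
$$|\dot x-f(x)|\le mL\rho(x)\quad\text{a.e.}$$
When there is no certificate, some $3$-orbit essentially violates $\mathcal P$. That curve may revisit a region many times with conflicting velocities, so it need not be a trajectory of any Lipschitz field. The next result removes this obstacle. Say that a point $y$ is *near* $x$ if $|y-x|\le\rho(x)/1000$.

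**Theorem 4.2.** *There is an absolute constant $C_0$ with the following property. Let Assumption 3.1 hold with $\sigma>0$, let $m\ge1$, and let $x:[0,S]\to\mathbb R^p$ be an $m$-orbit. For each statement below there is a $C_0mL$-Lipschitz field $g$, with $|g-f|\le C_0mL\rho$ everywhere, for which it holds.*

- **(a)** *$g$ has a trajectory of duration $S$, each point of which is near a point of $x([0,S])$.*
- **(b)** *$g$ has a trajectory from a point near $x(0)$ to a point near $x(S)$.*

Trajectory data enter through a single fact: $\rho$ cannot grow quickly along an $m$-orbit, because the nearest observation travels along with it. The conclusion can fail without this fact. In the next statement, $\Sigma$ and $\rho$ are defined from finitely many pairs $(z,f(z))$, with $\sigma=0$.

**Proposition 4.3.** *There is a constant $L$ such that for every $K\ge L$ there are an $L$-Lipschitz field on $\mathbb R^3$, a finite set of exact samples and a specification with the following properties. Every $g\in\Sigma(K,0)$ satisfies $\mathcal P^+$. No $V\in C^1$ satisfies $\langle\nabla V,g\rangle<0$ on $A$ for all $g\in\Sigma(L,0)$.*

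## 5 Sample Complexity Results

We now return to the sampling model of [1]. Assume that $f(0)=0$. The data consist of the constant trajectory at the origin and the trajectories $\varphi_t(\xi_i)$, where $\xi_1,\dots,\xi_n$ are i.i.d. from a distribution $\mathcal D$.

### 5.1 Comparison with statistical tests

Theorem 4.1 compares certificates with methods that never err. A test that is allowed to err could use fewer samples, and we now bound its advantage.

Suppose that $X\cup A\subseteq\{|x|\le R\}$, and fix a tolerance $0<\sigma\le LR$. Define $\mathcal P^\star$ like $\mathcal P^+$, with $|x|+\sigma/L$ in place of $\rho(x)$, so that it does not depend on the sample. Let $n_\star$ be the least $n$ for which some randomized test on $n$ trajectories has both of the following properties.

- It accepts with probability at least $3/4$ when the trajectories come from $f$.
- It accepts with probability at most $1/4$ when they come from $\dot z=g(z)+d$, where $g$ is any $CL$-Lipschitz field that has $|g(0)|\le C\sigma$ and violates $\mathcal P^\star$. The disturbance satisfies $|d|\le C\sigma$ and may depend on the initial condition.

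The test may be designed with full knowledge of $f$ and $\mathcal D$.

**Theorem 5.1.** *Let $\ell:=\log(2+(1+LT)LR/\sigma)$. For every $f$ and $\mathcal D$ as above, a certificate exists with probability at least $1-\delta$ once*
$$n\ \ge\ O(1)\,n_\star\big(p(1+LT)\ell^2+\log(1/\delta)\big).$$

### 5.2 The exact exponent for contracting systems

Let $p\ge2$ and $0<\lambda<\Lambda$. Let $\mathcal F$ be the class of $L$-Lipschitz fields with $f(0)=0$ such that, for all $x,y$ and $t\ge0$,
$$|\varphi_t(x)-\varphi_t(y)|\le\kappa e^{-\lambda t}|x-y|,\qquad |\varphi_t(x)|\ge\kappa^{-1}e^{-\Lambda t}|x| .$$
The second inequality is automatic when $\Lambda=L$. Take $\sigma=0$, let $\mathcal D$ be uniform on the unit ball, and let $A=\{\zeta\le|x|\le1/2\}$ with $\zeta\le1/4$. Put
$$\nu:=(p-1)(1-\lambda/\Lambda).$$

**Theorem 5.2.**

**(a)** *There is $c_1=c_1(p,\kappa,\lambda,\Lambda,L)$ such that the following holds for every $f\in\mathcal F$. If $n\ge c_1\zeta^{-\nu}\log(2/\delta)$, then with probability at least $1-\delta$ some smooth $V$ satisfies $|x|\le V\le2\kappa|x|$ and $\mathcal HV\le-\lambda V/2$ on $A$.*

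**(b)** *Suppose that $\kappa$ and $L/\Lambda$ exceed an absolute constant, and that $\sqrt p\,\zeta^\nu\le1/2$. Consider an algorithm that, for every $f\in\mathcal F$, outputs with probability at least $1-\delta$ a function $V\in C^1$ with $\langle\nabla V,f\rangle<0$ on $A$. Then it uses*
$$n\ge\frac{\zeta^{-\nu}}{2\sqrt p}\log\frac1{2\delta}.$$

The function in (a) is verified without knowing that $f\in\mathcal F$, while the algorithm in (b) is given this promise. Knowing in advance that the system is incrementally stable therefore does not improve the exponent.

## 6 Conclusion

Up to a constant factor in the assumed bounds and a small change in the sets, Lyapunov and barrier functions prove every specification $\mathcal P$ that trajectory data imply. The constant from our proof is large, and we do not know its best value. This matters in practice, since a factor $C$ in resolution can cost a factor exponential in $p$ in samples. Our results also do not bound the size of a certificate or the cost of finding one. Stochastic noise and priors with higher smoothness are natural next cases.

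## A Proofs for Section 4

We use Kirszbraun's theorem [17]: a Lipschitz map from a subset of $\mathbb R^p$ to $\mathbb R^p$ extends to $\mathbb R^p$ with the same constant.

### A.1 Basic estimates

**Lemma A.1.** *Along an $m$-orbit, $e^{-(m+1)Lt}\rho(x(t))$ is nonincreasing.*

*Proof.* For any $i,\tau$ and $\Delta>0$, Grönwall's inequality gives
$$|x(t+\Delta)-z_i(\tau+\Delta)|\le e^{L\Delta}\Big(|x(t)-z_i(\tau)|+\int_t^{t+\Delta}(\sigma+mL\rho(x))\Big).$$
Take the infimum over $i,\tau$ and let $\Delta\to0$. Almost everywhere,
$$\tfrac d{dt}\rho(x)\le L\operatorname{dist}(x,Z)+\sigma+mL\rho=(m+1)L\rho.\qquad∎$$

We now normalize Theorem 4.2. Replacing $(L,\sigma)$ by $(mL,m\sigma)$ preserves Assumption 3.1 and $\rho$, so we may take $m=1$. Rescaling time gives $L=1$. The case $S=0$ is trivial.

Both conclusions are symmetric under time reversal. **From here through Section A.5, we replace $f$ by $-f$ and run all curves backward.** Lemma A.1 then says that every $m$-orbit satisfies
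$$\rho(x(s))\le e^{(m+1)(t-s)}\rho(x(t))\qquad(s\le t).\tag{A.1}$$
We continue the given $1$-orbit beyond time $S$ by the flow.

The notation $O(\cdot)$ hides absolute constants. Let $h>0$ be a sufficiently small absolute constant, and set
$$r:=100h\rho,\qquad\omega:=|f|+\rho .$$
We use two facts without further comment.

- Since $\rho$ is $1$-Lipschitz, its values at points within distance $10r$ of each other agree up to a factor $1+O(h)$.
- A $200$-orbit has speed at most $200\omega$, and $\omega$ is $2$-Lipschitz. So in time $2h$ the curve moves by $O(h)\omega$, and $\omega$ changes by a factor $1+O(h)$.

**Lemma A.2.** *Let $x_1,x_2$ be $1$-orbits on $[s,t]$ with $t-s\le h$, and let $D=x_2-x_1$. If $\min(|D(s)|,|D(t)|)\le10r(x_1(t))$, then*
$$|D(t)-D(s)|\le0.03\,r(x_1(t)).$$

*Proof.* Put $\bar\rho=\rho(x_1(t))$. By (A.1),
$$|\dot D|\le|D|+\rho(x_1)+\rho(x_2)\le2|D|+2e^{2h}\bar\rho .$$
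So $I=\int_s^t|\dot D|$ satisfies $I\le2h(1000h\bar\rho+I)+2he^{2h}\bar\rho$. This gives $I\le3h\bar\rho$. ∎

### A.2 Tame curves

A $200$-orbit $y$ is *directed* on a time interval if some unit vector $e$ satisfies $\langle e,\dot y\rangle\ge\omega(y)/100$ a.e. on it. A $200$-orbit that is periodic, or is defined on an interval $[0,t_1]$ with $t_1>0$, is *tame* if:

- **(T1)** it is directed on every interval of length at most $h$;
- **(T2)** $|y(s)-y(t)|\ge h\rho(y(t))/1000$ whenever $s$ and $t$ are at least $h/2$ apart, modulo the period in the periodic case.

Three observations help to check these conditions.

- **(O1)** If $|f(y)|\ge1000\rho(y)$ at one time in an interval of length at most $2h$, then $y$ is directed on that interval. Indeed, if $f_*$ is the value of $f$ at that time, then $\langle f_*/|f_*|,\dot y\rangle\ge(0.8-O(h))|f_*|$.
- **(O2)** If $y$ is directed on an interval of length at most $2h$, then integration gives (T2) for pairs of times in that interval.
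- **(O3)** A distance of at least $r/100$, with $r$ evaluated at either of the two points, suffices for (T2).

**Lemma A.3.** *If $y$ is tame, there is a $C_0$-Lipschitz field $g$ with $|g-f|\le C_0\rho$ that has a trajectory $\bar y$ satisfying $|\bar y(t)-y(t)|\le r(y(t))$ on the domain of $y$.*

*Proof.* Let $\eta$ be a sufficiently small absolute multiple of $h$.

In the nonperiodic case we first extend $y$. Take $e$ from (T1) for $[0,\min(h,t_1)]$, and define $y$ on $[-\eta,0]$ by solving $\dot y=f(y)+200\rho(y)e$ backward. On the initial interval,
$$\langle e,f(y)\rangle+200\rho(y)\ge\langle e,\dot y\rangle\ge\omega(y)/100\quad\text{a.e.}$$
By continuity, the left side is at least $\omega/100$ at time $0$. Hence the extension satisfies $\langle e,\dot y\rangle\ge(1/100-O(\eta))\omega(y)$.

Now average along the flow:
$$\bar y(t):=\frac1\eta\int_{t-\eta}^t\varphi_{t-s}(y(s))\,ds .$$
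This curve is $C^1$, with
$$\dot{\bar y}(t)=\frac{y(t)-\varphi_\eta(y(t-\eta))}\eta+\frac1\eta\int_0^\eta f\big(\varphi_\tau(y(t-\tau))\big)\,d\tau .\tag{A.2}$$
Write $\rho_t=\rho(y(t))$, $\omega_t=\omega(y(t))$ and $w(t)=\dot{\bar y}(t)-f(\bar y(t))$. By (A.1) and Grönwall's inequality, $|\varphi_{t-s}(y(s))-y(t)|=O(\eta)\rho_t$ for $s\in[t-\eta,t]$. Therefore
$$|\bar y(t)-y(t)|=O(\eta)\rho_t,\qquad|w(t)|=O(\rho_t).\tag{A.3}$$

We claim that
$$|w(t)-w(t')|\le O(1/\eta)\,|\bar y(t)-\bar y(t')|\qquad\text{for all }t,t'.\tag{A.4}$$

If the two times are at least $h/2$ apart, then (T2) and (A.3) give $|\bar y(t)-\bar y(t')|\ge h\max(\rho_t,\rho_{t'})/2000$. The bound on $w$ in (A.3) then gives (A.4).

Otherwise we may assume that $t<t'\le t+h/2$. The curve $y$ is $O(\omega_t)$-Lipschitz on $[t-\eta,t']$, and the flow maps in (A.2) are $e^\eta$-Lipschitz. Hence
$$|w(t)-w(t')|\le O(\omega_t/\eta)(t'-t).$$
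Both $(\varphi_\eta(y(t-\eta))-y(t-\eta))/\eta$ and the last term of (A.2) are averages of $f$ over points within $O(\eta)\omega_t$ of $y(t)$. So
$$\dot{\bar y}(t)=\frac{y(t)-y(t-\eta)}\eta+O(\eta)\omega_t ,$$
and likewise at every time in $[t,t']$. Now (T1), together with the estimate for the extension, gives $|\bar y(t')-\bar y(t)|\ge\omega_t(t'-t)/200$. This proves (A.4).

By (A.4), the map $\bar y(t)\mapsto w(t)$ is well defined and Lipschitz. By (A.3), its norm is at most $C_1\rho$ for an absolute $C_1$. Extend it by Kirszbraun's theorem, and project its value at each $x$ onto the ball of radius $C_1\rho(x)$ about the origin. This leaves the values on $\bar y$ unchanged and adds at most $C_1$ to the Lipschitz constant. Adding $f$ gives $g$. ∎

### A.3 Bridges

Let $s,s'\ge0$ be times such that $v:=x(s')-x(s)$ satisfies $|v|\le r(x(s))$. For $\theta\in[0,h]$ put $P(\theta)=x(s+\theta)$ and $Q(\theta)=x(s'+\theta)$. The *bridge from $s$ to $s'$* is
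$$y(\theta):=P(\theta)+\frac\theta h\big(Q(\theta)-P(\theta)\big).$$
It runs from $x(s)$ to $x(s'+h)$.

**Lemma A.4.** *With $P,Q,y$ evaluated at $\theta$, the following hold.*

1. *$|Q-P|\le1.05\,r(y)$.*
2. *$|\dot y-f(y)-v/h|\le5\rho(y)$ a.e. In particular, $y$ is a $200$-orbit.*
3. *If $\tau\ge0$ and $|x(\tau)-x(s)|\ge|v|$, then $|x(\tau+\theta)-y|\ge|y-Q|-0.07\,r(y)$.*

*Proof.* By (A.1), $|v|\le e^{2h}r(P)$. Lemma A.2 gives $|Q-P-v|\le0.03\,r(P)$, which proves 1.

The velocity $\dot y$ is $(Q-P)/h$ plus a convex combination of $\dot P$ and $\dot Q$. The first term is within $3\rho(P)$ of $v/h$. The second is within $(1+O(h))\rho(y)$ of $f(y)$. This proves 2.

For 3, we have
$$|x(\tau+\theta)-P|\ge|v|-0.03\,r(P)\ge|Q-P|-0.06\,r(P).$$
The first inequality is trivial if its left side exceeds $10r(P)$, and otherwise follows from Lemma A.2. Now subtract $|P-y|=|Q-P|-|y-Q|$. ∎

### A.4 Proof of Theorem 4.2(a)

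Suppose that $|f(x_0)|\le2000\rho(x_0)$ at some point $x_0\in x([0,S])$. Then $g=f-f(x_0)\rho/\rho(x_0)$ has an equilibrium at $x_0$, and we are done.

Otherwise $|f|\ge1000\rho$ within distance $2r$ of $x([0,S])$. By (O1), every $200$-orbit in that region is directed on intervals of length $2h$. By (O2), it remains to check (T2) for times more than $h$ apart.

Call $t\le S$ a *return* if $|x(t')-x(t)|\le r(x(t))$ for some $t'\in[0,t-h]$. If there is no return, then $x$ is tame and Lemma A.3 applies.

Otherwise let $s$ be the first return, and let $s'\in[0,s-h]$ minimize $|x(s')-x(s)|$. Let $y$ follow $x$ on $[s'+h,s]$, and follow the bridge from $s$ to $s'$ on $[s,s+h]$. This curve closes up with period $\Pi=s-s'$. By Lemma A.4(1), it stays within $2r$ of $x([s',s])$.

Take times $t_1<t_2$ in $[s'+h,s+h]$ with $h<t_2-t_1<\Pi-h$. Then $t_1<s$, so $y(t_1)=x(t_1)=:z$. If $t_2<s$, then (T2) holds for this pair because $t_2$ is not a return.

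Now let $t_2=s+\theta$, and suppose that $|z-y(t_2)|\le0.4r$, where $r=r(y(t_2))$. Since $t_1-\theta\in[0,s-h]$, the choice of $s'$ lets us apply Lemma A.4(3) with $\tau=t_1-\theta$. It gives $|y(t_2)-x(s'+\theta)|\le0.47r$. Hence
$$|z-x(s'+\theta)|\le0.87r<r(z).$$
But $t_1-(s'+\theta)=\Pi-(t_2-t_1)>h$. So $t_1$ is a return earlier than $s$, a contradiction.

Thus $y$ is tame. Lemma A.3 gives a periodic trajectory within $O(h)\rho$ of $x([0,S])$, which we follow for time $S$. ∎

### A.5 Proof of Theorem 4.2(b)

If $|x(0)-x(S)|\le5r(x(S))$, a trajectory of duration zero suffices. Otherwise set $s_0=0$ and define
$$a_k=x(s_k),\qquad s_k'=\max\{t\le S:|x(t)-a_k|\le r(a_k)\},\qquad s_{k+1}=s_k'+h .$$
Let $y$ be the concatenation of the bridges from $s_k$ to $s_k'$. Stop it the first time it comes within $5r(x(S))$ of $x(S)$.

If $S-s'_k\le h$, then by Lemma A.4(1) the curve stops on bridge $k$ no later than $\theta=S-s_k'$. So there are finitely many bridges, and $y$ uses only values of $x$ at times up to $S$. Every bridge used for a positive time has $s_k'<S$. Its offset is therefore $v_k=r(a_k)e_k$ for a unit vector $e_k$, and
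$$|x(t)-a_k|\ge r(a_k)\qquad\text{for }t\in[s_k',S].\tag{A.5}$$
By Lemma A.3, it suffices to show that $y$ is tame.

**Consecutive bridges.** We show that $y$ is directed on the union of bridges $k$ and $k+1$. Put $f_*=f(a_k)$ and $\rho_*=\rho(a_k)$. By (O1), we may assume that $|f_*|<1000\rho_*$. Both bridges then lie within $O(h)\rho_*$ of $a_k$. By Lemma A.4(2), on bridge $j\in\{k,k+1\}$,
$$|\dot y-f_*-100\rho_*e_j|\le6\rho_* .$$

Letting $t\downarrow s_j'$ in (A.5) gives $\langle e_j,f(x(s'_j))\rangle\ge-\rho(x(s'_j))$. Hence $\langle e_j,f_*\rangle\ge-2\rho_*$.

Next apply Lemma A.2 to $x(s_k'+\theta)$ and $x(s'_{k+1}-h+\theta)$, which differ by $v_{k+1}$ at $\theta=h$. It shows that $x(s'_{k+1}-h)-a_k$ is within $0.03\,r(a_{k+1})$ of $v_k+v_{k+1}$. Since $s'_{k+1}-h\ge s_k'$, inequality (A.5) implies that $q:=e_k+e_{k+1}$ has norm at least $0.95$. Thus $\langle q,e_j\rangle=|q|^2/2\ge0.45$, and
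$$\langle q,\dot y\rangle\ge(45-4-12)\rho_*=29\rho_* .$$
Since $|q|\le2$ and $\omega(y)\le1002\rho_*$, the curve is directed along $q/|q|$. If there is only one bridge, use $q=2e_0$.

This proves (T1). By (O2), it also proves (T2) for points on the same or consecutive bridges.

**Other pairs of bridges.** Let $y$ now denote the point of bridge $k$ at parameter $\theta$, lying on the segment $[P,Q]$. Let $y'\in[P',Q']$ be a point of bridge $j\ge k+2$. Write $r=r(y)$, and suppose that $|y-y'|\le0.01r$. Then $|P'-Q'|\le1.06r$. Each $z\in\{P',Q'\}$ equals $x(\tau)$ for some $\tau\in[s'_{k+1}+h,S]$, and satisfies $|z-Q|\le2.2r$.

We first bound $|y'-Q|$ from above. Since $\tau-\theta\in[s'_k,S]$, inequality (A.5) and Lemma A.4(3) give $|y-Q|\le|z-y|+0.07r$. One of $P',Q'$ is within $0.53r$ of $y'$. Therefore
$$|y'-Q|\le0.62r.\tag{A.6}$$

For a lower bound, we claim that $\tau+h-\theta\le S$. If not, follow $x$ from $z$ and from $Q$ for time $S-\tau<h-\theta$. By (A.1), Lemma A.2 and Lemma A.4(1), bridge $k$ then passes within $4r(x(S))$ of $x(S)$. This contradicts the stopping rule.

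We may therefore apply (A.5) with index $k+1$, which gives
$$|x(\tau+h-\theta)-a_{k+1}|\ge r(a_{k+1}).$$
The orbit $x$ reaches $a_{k+1}$ from $Q$ in time $h-\theta$. So Lemma A.2 and (A.1) give
$$|z-Q|\ge0.97\,r(a_{k+1})\ge0.96r\qquad\text{for both }z=P'\text{ and }z=Q'.$$
Write $y'=(1-\mu)P'+\mu Q'$. In any dimension,
$$|y'-Q|^2=(1-\mu)|P'-Q|^2+\mu|Q'-Q|^2-\mu(1-\mu)|P'-Q'|^2 .$$
The right side is at least $(0.96^2-1.06^2/4)r^2>(0.8r)^2$, which contradicts (A.6).

Hence $|y-y'|>0.01r$, and (O3) completes the proof of (T2). ∎

### A.6 Proof of Theorem 4.1

Time runs forward again. By (3.1), along any $g\in\Sigma(L,\sigma)$ the function $B$ is nonincreasing, and $V$ decreases at rate at least one on $A$. So statement 2 implies statement 3.

For the other implication, set $C=9C_0+1$. First suppose that $\sigma>0$. Let $\varepsilon=\sigma/(1000L)$, so that $\varepsilon\le\rho/1000$. Write $E_\varepsilon$ for the closed $\varepsilon$-neighborhood of $E$.

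Call a curve *bad* if it lies in $X_\varepsilon\cup A_\varepsilon$, has duration at most $T$, and either stays in $A_\varepsilon$ for time $T$ or runs from $X_\varepsilon$ to $U_\varepsilon$.

Every curve from $X_\varepsilon$ to $U_\varepsilon$ contains a bad curve. To see this, take the piece that ends at its first visit to $U_\varepsilon$ and starts at the last visit to $X_\varepsilon$ up to then. This piece is a single point or lies in $A$. If it lasts longer than $T$, truncate it.

**Lemma A.5.** *If no $3$-orbit is bad, then a certificate exists.*

*Proof.* Uniform limits of $3$-orbits are $3$-orbits. Those of bounded duration starting in a compact set are equi-Lipschitz.

For $x\in A_\varepsilon$, let $\tau(x)$ be the longest time for which a $3$-orbit from $x$ stays in $A_\varepsilon$. Set $\tau=0$ elsewhere. By compactness, $\tau$ is upper semicontinuous and $\max\tau<T$. By concatenation, $\tau(x(t))\le\tau(x(0))-t$ along $3$-orbits in $A_\varepsilon$.

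Let $\mathcal R$ be the set of points reachable from $X_\varepsilon$ by $3$-orbits. It is $\sigma$-compact and disjoint from $U_\varepsilon$. The indicator $\mathbf 1_{\mathcal R^c}$ is nonincreasing along $3$-orbits.

Let $V$ and $B$ be the convolutions of $\tau$ and $\mathbf 1_{\mathcal R^c}$ with a smooth probability density supported in the ball of radius $\varepsilon/2$. Then $0\le V<T$, $B|_X=0$ and $B|_U=1$.

For a unit vector $e$, consider a solution of $\dot x=f(x)+2L\rho(x)e$. Its translates by vectors of norm at most $\varepsilon/2$ are $3$-orbits. If $x(0)\in A$, they all stay in $A_\varepsilon$ for a short time. Average the two monotonicity properties over these translates, differentiate at $t=0$, and maximize over $e$. This gives
$$\langle\nabla V,f\rangle+2L\rho|\nabla V|\le-1\ \text{ on }A,\qquad\langle\nabla B,f\rangle+2L\rho|\nabla B|\le0\ \text{ on }\mathbb R^p.$$
Now apply (3.1). ∎

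Every point near a point of $E_\varepsilon$ belongs to $E^+$. So Theorem 4.2 has the following consequence.

**Lemma A.6.** *If a bad curve is an $m$-orbit with $m\ge1$, then some $C_0mL$-Lipschitz field $g$ with $|g-f|\le C_0m\sigma$ on $Z$ violates $\mathcal P^+$.*

For $m=3$ this field lies in $\Sigma(CL,C\sigma)$. The two lemmas therefore prove the theorem when $\sigma>0$.

Now let $\sigma=0$ and assume statement 1. We claim that it also holds for some positive tolerance. Otherwise there are $\sigma_j\downarrow0$ and fields $g_j\in\Sigma(CL,C\sigma_j)$ that violate the corresponding specifications $\mathcal P_j^+$. By the truncation argument above, each violation is witnessed by a trajectory of duration at most $T$ that starts in a fixed compact set. By the Arzelà–Ascoli theorem, a subsequence of the fields and trajectories converges. The enlarged sets are closed and decrease to $X^+,A^+,U^+$. So the limit is a field in $\Sigma(CL,0)$ that violates $\mathcal P^+$, a contradiction.

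A certificate thus exists for some positive tolerance. It remains one for $\sigma=0$, because $\mathcal H$ is nondecreasing in $\sigma$. ∎

### A.7 Proof of Proposition 4.3

Use the polar angle $\theta$ of $(x_1,x_2)$ and the complex coordinate $Y=\sqrt{x_1^2+x_2^2}-1+ix_3$. Let $b>0$ be small in terms of $K$. On $\{|Y|\le1/2\}$ define $f$ by
$$\dot\theta=1,\qquad\dot Y=(i/2-\sqrt b)\,Y .$$
Extend $f$ to $\mathbb R^3$ with a Lipschitz bound $L_0$ independent of $b$, and put $L=L_0+1$. Take
$$X=\{|Y|\le1/8\},\qquad A=\{b^{3/2}/100\le|Y|\le1/4\},\qquad U=\{|Y|\ge1/4\}.$$
For now, sample $f$ at every point outside the open ball of radius $b$ about $(1,0,0)$.

**There is no common Lyapunov function.** Let $u(t)=b/2$ when $t$ is within $b/4$ of $2\pi\mathbb Z$, and let $u(t)=0$ otherwise. The periodic solution of $\dot a=-\sqrt b\,a+u$ is $a=(1+o(1))b^{3/2}/(8\pi)$. So $\theta=t$, $Y=e^{it/2}a(t)$ defines a closed curve in $A$.

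Its velocity differs from $f$ by a vector $w$ of norm $u(t)\le\rho$. At a point $x$ of the curve with $w\ne0$, the field $f+w\rho/\rho(x)$ lies in $\Sigma(L,0)$ and has this velocity. A common Lyapunov function would thus decrease strictly around a closed curve, which is impossible.

**Every $g\in\Sigma(K,0)$ satisfies $\mathcal P^+$.** We have $|g-f|=O(Kb)$, so $\dot\theta\ge1/2$ and we may use $\theta$ as time:
$$dY/d\theta=(i/2-\sqrt b)Y+E(\theta,Y).$$
Here $E$ has size $O(Kb)$ and is $O(K)$-Lipschitz in $Y$. It vanishes unless $|Y|\le b$ and $\theta$ is within $2b$ of $2\pi\mathbb Z$. In particular, $|Y|$ decreases when $|Y|\ge b$, which gives (i).

The return map on the disc $\{\theta=\pi,\ |Y|\le1/2\}$ has Lipschitz constant at most
$$\exp(-2\pi\sqrt b+O(Kb))\le e^{-\sqrt b}.$$
It has the form $Y\mapsto-e^{-2\pi\sqrt b}Y+O(Kb^2)$, so its fixed point has size $O(Kb^2)$. Hence, within a time independent of $g$, every trajectory from $A^+$ crosses the disc with $|Y|<b^{3/2}/200$. Such a point lies outside $A^+$. This gives (ii) for a suitable $T$.

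Finally, exhaust the sample set by increasing finite subsets with dense union. The compactness argument at the end of Section A.6 shows that, for one of these subsets, every consistent $K$-Lipschitz field still satisfies $\mathcal P^+$. Removing samples only enlarges $\Sigma(L,0)$, so there is still no common Lyapunov function. ∎

## B Proofs for Section 5

### B.1 Proof of Theorem 5.1

Rescale time so that $L=1$. We reduce the bad curves to a finite list and then take a union bound. A bad $3$-orbit lies in $\{|x|\le2R\}$. There $\sigma\le\rho\le3R$, so its speed is at most $11R$.

**Signatures.** Let $\Delta=\sigma/(1100R)$ and $t_j=j\Delta$. In time $\Delta$, a bad $3$-orbit moves by at most $\sigma/100$. Fix a partition of $\{|x|\le2R\}$ into $(O(R/\sigma))^p$ cells of diameter at most $\sigma/100$. Given a sample and a bad $3$-orbit $x$ for it, record:

1. the last index $J$ such that $t_J$ is in the domain of $x$;
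2. the integers $\lfloor\log_2(e^{-4t_j}\rho(x(t_j)))\rfloor$ for $j\le J$;
3. the cell containing $x(t_j)$, for $j=J$ and for every multiple $j\le J$ of $\lfloor10^{-3}/\Delta\rfloor$.

By Lemma A.1, the sequence in item 2 is nonincreasing. It takes values in a fixed range of size $O(T+\ell)$, and is determined by how often each value occurs. Item 3 lists $O(1+T)$ cells. So the number $N$ of signatures satisfies
$$\log N=O\big(p(1+T)\ell^2\big).$$
Before sampling, choose one representative curve for each signature that can occur.

Let $x$ be a bad $3$-orbit for a sample with resolution $\rho$. Let $x'$ be the representative of its signature, which is a $3$-orbit for some resolution $\rho'$. By item 2, the functions $\rho(x(t))$ and $\rho'(x'(t))$ agree within a factor $2.1$ on $[0,t_J]$. For $t\le t_J$, apply Grönwall's inequality backward from the next time recorded in item 3. Using Lemma A.1, we get
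$$|x(t)-x'(t)|\le e^{0.001}\Big(\frac\sigma{100}+0.003\,e^{0.004}\big(\rho(x(t))+\rho'(x'(t))\big)\Big)\le\frac{\rho(x(t))}{40}.$$
After $t_J$, the curve $x'$ moves by at most $\sigma/100$. It follows that $\rho(x'(t))\ge\rho'(x'(t))/3$ throughout its domain. So $x'$ is a $9$-orbit for $\rho$.

By Lemma A.5, if a sample has no certificate, then one of the $N$ representatives is a $9$-orbit for it.

**A fixed representative.** Let $\Xi$ be the set of $\xi$ for which $x'$ is a $9$-orbit when the data consist of the origin and the trajectory from $\xi$. This set is closed, because the distance from a point to that trajectory is upper semicontinuous in $\xi$. If $x'$ is a $9$-orbit for the whole sample, then every $\xi_i$ lies in $\Xi$.

Suppose that $\Xi$ is nonempty, and take as data the origin and *all* trajectories from $\Xi$. The resolution of these data is the infimum of the resolutions of countably many of the individual data sets. So $x'$ is still a $9$-orbit. Lemma A.6 gives a $CL$-Lipschitz field $g$ that violates $\mathcal P^\star$ and has $|g-f|\le C\sigma$ on all these trajectories and at the origin.

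With an admissible disturbance, $g$ therefore reproduces the trajectory of $f$ from every $\xi\in\Xi$. The acceptance probabilities of a test under $f$ and under $g$ then differ by at most $1-\mathcal D(\Xi)^{n_\star}$. Hence $\mathcal D(\Xi)^{n_\star}\le1/2$.

The probability that no certificate exists is thus at most $N2^{-n/n_\star}$. ∎

### B.2 Proof of Theorem 5.2

**(a)** In this part, constants may depend on $p,\kappa,\lambda,\Lambda,L$.

The standard converse function $V_0(x)=\sup_{t\ge0}e^{\lambda t}|\varphi_t(x)|$ is $\kappa$-Lipschitz. It satisfies $|x|\le V_0\le\kappa|x|$ and $\langle\nabla V_0,f\rangle\le-\lambda V_0$ a.e. Convolving it with a sufficiently narrow symmetric mollifier gives a smooth $V$ such that, on $A$,
$$|x|\le V\le2\kappa|x|,\qquad|\nabla V|\le\kappa,\qquad\langle\nabla V,f\rangle\le-\tfrac34\lambda V .$$
By (3.1), it suffices to show that $\operatorname{dist}(x,Z)\le c|x|$ on $A$, where $c=\lambda/(8\kappa L)$.

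Fix $x\in A$. Its backward trajectory is unbounded, so $x=\varphi_t(y)$ for some $t\ge0$ and $|y|=1/2$. The definition of $\mathcal F$ gives $e^{-\lambda t}\le(2\kappa|x|)^{\lambda/\Lambda}$.

Incremental stability gives $|f(\varphi_s(y))|\le\kappa e^{-\lambda s}|f(y)|$ for $s\ge0$. Integrating over $s$ shows that $|f(y)|\ge\lambda/(2\kappa)$. Consider the arc
$$\Gamma=\{\varphi_{-s}(y):0\le s\le1/(4L)\}.$$
It lies in the ball of radius $0.65$, and $|f-f(y)|\le|f(y)|/2$ on it. So its extent in the direction $f(y)$ is at least a constant.

For a small constant $c'$, every trajectory starting within $c'|x|^{1-\lambda/\Lambda}$ of $\Gamma$ passes within $c|x|/4$ of $x$. This tube lies in the unit ball. Slicing it orthogonally to $f(y)$ shows that its probability is at least $c''|x|^\nu$.

In each shell $A\cap\{2^j\zeta\le|x|\le2^{j+1}\zeta\}$, choose a $(c2^j\zeta/4)$-net. Its size is at most a constant $N_0$. If the data pass within $c|x|/4$ of every net point $x$, the required distance bound holds on all of $A$. This fails with probability at most
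$$N_0\sum_{j\ge0}\exp\big(-c''n\zeta^\nu2^{j\nu}\big),$$
which is at most $\delta$ for the stated $n$.

**(b)** Let $f(x)=-\operatorname{diag}(\Lambda,\lambda,\dots,\lambda)x$ and $x_*=2\zeta e_1\in A$. Fix a smooth function $\vartheta$ equal to $\pi$ near $0$ and to $0$ on $[1,\infty)$. Let $\Psi$ rotate the sphere of radius $s$ about $x_*$ through the angle $\vartheta(s/\zeta)$ in the $(e_1,e_2)$-plane.

The maps $\Psi^{\pm1}$ fix the origin. Their first derivatives are $O(1)$ and their second derivatives are $O(1/\zeta)$, with absolute constants. Put $g=(D\Psi\,f)\circ\Psi^{-1}$. This field equals $f$ outside the ball of radius $\zeta$ about $x_*$, and $|f|\le3\Lambda\zeta$ on that ball. So $g$ is $O(\Lambda)$-Lipschitz. Its flow is $\Psi\circ\varphi_t\circ\Psi^{-1}$, and hence $f,g\in\mathcal F$.

Since $g(x_*)=-f(x_*)$, no output is correct for both systems.

If the trajectory of $f$ from $\xi$ meets the ball at time $t$, then $e^{-\Lambda t}\ge\zeta$. Its last $p-1$ initial coordinates therefore have norm at most $\zeta e^{\lambda t}\le\zeta^{1-\lambda/\Lambda}$. Writing $v_p$ for the volume of the unit ball in $\mathbb R^p$, this event has probability at most
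$$2(v_{p-1}/v_p)\,\zeta^\nu\le\sqrt p\,\zeta^\nu .$$
So the two systems produce identical data with probability at least $\exp(-2n\sqrt p\,\zeta^\nu)$. On that event the algorithm errs for one of them. Hence $2\delta\ge\exp(-2n\sqrt p\,\zeta^\nu)$, which is the claim. ∎
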